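# A Short Proof of the Convergence of the Extended Newton-type Method for Generalized Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Khaton, Rashid & Hossain (2018) gave two semilocal convergence theorems, one linear and one quadratic, for a Newton-type method applied to $0\in f(x)+g(x)+\mathcal F(x)$ in Banach spaces. They assume that the linearization at a reference point has a Lipschitz-like inverse, that $f+g+\mathcal F$ is inner semicontinuous there for a small value, and that $\nabla f$ satisfies explicit bounds. We prove both theorems, with their original constants, by a single elementary argument. One inequality between the position of a point and its residual governs both the solution of the linearized problem and the Newton iteration. The only tools are the mean value inequality and the geometric series.

**Keywords:** Generalized equations, Extended Newton-type method, Lipschitz-like mappings, Semilocal convergence

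## 1. Introduction

Let $\mathcal X$ and $\mathcal Y$ be Banach spaces and let $\Omega\subseteq\mathcal X$. This paper deals with the generalized equation

$$0\in T(x):=f(x)+g(x)+\mathcal F(x), \tag{1}$$

where $f:\Omega\to\mathcal Y$ is Fréchet differentiable, $g:\Omega\to\mathcal Y$ has divided differences $[x,z;g]$, and $\mathcal F:\mathcal X\rightrightarrows\mathcal Y$ has closed graph. The Newton steps available at $x$ form the set

$$\mathcal N(x):=\{d: 0\in f(x)+g(x)+(\nabla f(x)+[x+d,x;g])d+\mathcal F(x+d)\}.$$

Argyros & Hilout (2008) gave conditions under which some sequence of such steps converges. To make every sequence converge, Khaton, Rashid & Hossain (2018), cited below as KRH, allow only steps of nearly minimal length. Rashid, Yu, Li & Wu (2013) had done this for $g=0$.

**Algorithm 1** (the extended Newton-type, or EN-type, method; Algorithm 2 of KRH)

Fix $\eta>1$ and $x_0$. For $n=0,1,\dots$, stop if $0\in\mathcal N(x_n)$. Otherwise take any $d_n\in\mathcal N(x_n)$ with
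$$\|d_n\|\le\eta\operatorname{dist}(0,\mathcal N(x_n))$$
and put $x_{n+1}:=x_n+d_n$.

We regard a run that stops as continuing with zero steps, which obey the same rule.

The main results of KRH are their Theorems 3.1 and 3.2, restated below under the same numbers. Their proofs rest on three auxiliary results:

- the set-valued fixed point theorem of Dontchev & Hager (1994), which produces a step;
- a perturbation lemma, which transfers the Lipschitz-like property to nearby linearizations;
- a lemma that converts this property into a bound on the step.

Each theorem then has its own fixed point estimates and its own induction.

Related Kantorovich-type theorems appear in Cibulka, Dontchev, Preininger, Roubal & Veliov (2018) and in Klatte & Kummer (2018). The usual approach to Newton's method under metric regularity first proves that regularity is stable under perturbation, commonly by the set-valued contraction principle, and then runs the Newton induction. See Dontchev & Rockafellar (2014), Adly, Cibulka & Ngai (2015) and Cuong (2023).

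Our aim is a proof that needs neither a fixed point theorem nor regularity of the perturbed mappings on a neighborhood. We follow pairs $(x,w)$ with $w\in T(x)$ and
$$\alpha\|x-\bar x\|+2\|w\|\le\alpha\rho,$$
where $\bar x$ is the reference point and $\alpha,\rho$ are constants. Under the hypotheses of either theorem, this inequality leaves enough room to construct a short Newton step at $x$, and every step of the algorithm preserves it. The two theorems correspond to two choices of the constants.

The ingredients have earlier sources. The iteration in Lemma 3.1 is that of Lyusternik (1934) and Graves (1950); see Khanh, Kruger & Thao (2015) for abstract versions. Lemma 2.1 is the standard summation behind it, and Roubal (2026, Lemma 3.1) uses nearly the same statement for a different Newton method. The elimination of the divided difference in (5) and the use of the Taylor remainder as the next residual both occur in KRH. What is added here is the reduction of both iterations, and both theorems, to the inequality above.

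Section 2 contains the definitions and the summation lemma. Section 3 proves the two theorems and their local corollaries, and Section 4 records which hypotheses were used.

## 2. Preliminaries

We write $\mathbb B(x,r)$ for a closed ball and $\operatorname{gph}$ for a graph, and we set $\operatorname{dist}(x,\emptyset)=\infty$.

**Definition 2.1.** A *divided difference* of $g$ at $x\ne z$ is a bounded linear operator $[x,z;g]$ with $[x,z;g](z-x)=g(z)-g(x)$. For $x=z$ the left side is read as $0$.

**Definition 2.2** (Aubin, 1984). A mapping $\Gamma:\mathcal Y\rightrightarrows\mathcal X$ is *Lipschitz-like* on $V$ relative to $U$ with constant $M>0$ if
$$\operatorname{dist}(z,\Gamma(y'))\le M\|y-y'\|\quad\text{for all } y,y'\in V \text{ and } z\in\Gamma(y)\cap U.$$
It is *pseudo-Lipschitz* around $(\bar y,\bar x)\in\operatorname{gph}\Gamma$ if this holds for some $M$ and some balls $V$ and $U$ centered at $\bar y$ and $\bar x$.

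**Remark 2.1.** The property persists when $U$ and $V$ are made smaller. The distance need not be attained, but for each $m>M$ there is $z'\in\Gamma(y')$ with $\|z'-z\|\le m\|y-y'\|$. If $y=y'$, take $z'=z$.

Denote the Taylor remainder of $f$ by
$$R(x,z):=f(z)-f(x)-\nabla f(x)(z-x).$$
When the segment $[x,z]$ lies in $\Omega$, the mean value inequality gives
$$\|R(x,z)\|\le\sup_{u\in[x,z]}\|\nabla f(u)-\nabla f(x)\|\,\|z-x\|. \tag{2}$$
If $\nabla f$ is $L$-Lipschitz on the segment, its integral form gives $\|R(x,z)\|\le\frac L2\|z-x\|^2$.

For $c>0$ and $0<q<1$, a *$(c,q)$-chain* is a finite or infinite sequence $(u_n,v_n)$ in $\mathcal X\times\mathcal Y$ with
$$\|u_{n+1}-u_n\|\le c\|v_n\|\quad\text{and}\quad\|v_{n+1}\|\le q\|v_n\|.$$

**Lemma 2.1.** *Put $k:=c/(1-q)$. Every term of a $(c,q)$-chain satisfies*
$$\|u_n-u_0\|+k\|v_n\|\le k\|v_0\|. \tag{3}$$
*An infinite chain converges to a point $(u^*,0)$, and $\|u_n-u^*\|\le kq^n\|v_0\|$.*

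*Proof.* Since $c+kq=k$, we have $\|u_{n+1}-u_n\|\le k\|v_n\|-k\|v_{n+1}\|$, which telescopes to (3). The rest follows from $\|v_n\|\le q^n\|v_0\|$, the geometric series and the completeness of $\mathcal X$. □

## 3. Convergence Analysis of the EN-type Method

Fix $(\bar x,\bar y)\in\operatorname{gph}T$ and $r_{\bar x},r_{\bar y}>0$ with $\mathbb B(\bar x,r_{\bar x})\subseteq\Omega$. Throughout this section we assume that $\eta>1$, that $g$ is continuous on $\mathbb B(\bar x,r_{\bar x})$, and that
$$\lim_{x\to\bar x}\operatorname{dist}(\bar y,T(x))=0. \tag{4}$$
Both theorems of KRH assume $\eta>1$ and (4). Their $g$ is linear and differentiable at $\bar x$, hence continuous. Continuity on the ball also follows, without linearity, from their Lipschitz condition on the divided differences, which makes these operators uniformly bounded there.

For $x,z\in\Omega$ put
$$\mathcal G_x(z):=f(x)+\nabla f(x)(z-x)+g(z)+\mathcal F(z).$$
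Since $g(x)+[x+d,x;g]d=g(x+d)$, we have
$$\mathcal N(x)=\{d:0\in\mathcal G_x(x+d)\},\qquad T(z)=\mathcal G_x(z)+R(x,z). \tag{5}$$
The graphs of $T$ and $\mathcal G_x$ over $\mathbb B(\bar x,r_{\bar x})$ are closed, because there each mapping is $\mathcal F$ plus a continuous function.

Let $0<\rho<r_{\bar x}$ and $0<\varepsilon\le\alpha$, and write $B:=\mathbb B(\bar x,\rho)$. Both theorems will be reduced to the following conditions.

- **(H1)** $\|\bar y\|<\frac12\alpha\rho$, and $\mathcal G_{\bar x}^{-1}$ is Lipschitz-like on $\mathbb B(\bar y,\frac32\alpha\rho)$ relative to $B$ with constant $M$.
- **(H2)** $M(\eta\alpha+\varepsilon)<1$.
- **(H3)** $\|\nabla f(x)-\nabla f(\bar x)\|\le\varepsilon$ and $\|R(x,z)\|\le\frac\alpha2\|z-x\|$ for all $x,z\in B$ with $\|z-x\|\le\rho/2$.

Put $\kappa:=M/(1-M\varepsilon)$, so that (H2) gives $\eta\kappa\alpha<1$. Call a pair $(x,w)$ *admissible* if
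$$w\in T(x)\quad\text{and}\quad\alpha\|x-\bar x\|+2\|w\|\le\alpha\rho. \tag{6}$$

**Lemma 3.1.** *Assume (H1)–(H3). If $(x,w)$ is admissible, then $\operatorname{dist}(0,\mathcal N(x))\le\kappa\|w\|$.*

*Proof.* We have $\mathcal G_x=\mathcal G_{\bar x}+h$, where
$$h(z):=R(\bar x,x)+(\nabla f(x)-\nabla f(\bar x))(z-x).$$
By (H3) and (2), $h$ is $\varepsilon$-Lipschitz on $\mathcal X$ and $\|h(x)\|\le\varepsilon\|x-\bar x\|$. Take any $m>M$ with $m(\eta\alpha+\varepsilon)\le1$. Then $k:=m/(1-m\varepsilon)\le1/\alpha$.

We build an $(m,m\varepsilon)$-chain in $\operatorname{gph}\mathcal G_x$, starting at $(x,w)$. Let $(z,v)$ be the last term constructed. By (3), $\alpha\|z-x\|\le\|w\|$ and $\|v\|\le\|w\|$. So (6) gives $z\in B$ and
$$\|h(z)\|+\|v\|\le\alpha\|x-\bar x\|+\alpha\|z-x\|+\|w\|\le\alpha\rho.$$
Hence $v-h(z)$ and $-h(z)$ both lie in $\mathbb B(\bar y,\frac32\alpha\rho)$, and the first belongs to $\mathcal G_{\bar x}(z)$. By (H1) and Remark 2.1 there is $z'$ with
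$$-h(z)\in\mathcal G_{\bar x}(z')\quad\text{and}\quad\|z'-z\|\le m\|v\|.$$
Then $v':=h(z')-h(z)\in\mathcal G_x(z')$ and $\|v'\|\le m\varepsilon\|v\|$, so $(z',v')$ extends the chain.

The resulting infinite chain lies in $B\times\mathcal Y$. By Lemma 2.1 it converges to some $(z^*,0)\in\operatorname{gph}\mathcal G_x$ with $\|z^*-x\|\le k\|w\|$. By (5), $z^*-x\in\mathcal N(x)$. Now let $m\downarrow M$. □

**Lemma 3.2.** *Assume (H1)–(H3). There is $\hat\delta>0$ such that, for each $x_0\in\mathbb B(\bar x,\hat\delta)$, Algorithm 1 is well defined and every sequence it generates stays in $B$ and converges to a solution $x^*$ of (1). Moreover, $\|x_n-x^*\|\le2^{-n}\rho$ and*
$$\|d_0\|\le\tfrac12\eta\kappa\alpha\rho,\qquad\|d_{n+1}\|\le\eta\kappa\|R(x_n,x_{n+1})\|. \tag{7}$$

*Proof.* By (4) and $2\|\bar y\|<\alpha\rho$, there is $\hat\delta>0$ such that each $x_0\in\mathbb B(\bar x,\hat\delta)$ belongs to an admissible pair $(x_0,w_0)$.

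Suppose that $x_0,\dots,x_n$ have been generated and that $(x_j,w_j)_{j\le n}$ is a $(1/\alpha,1/2)$-chain in $\operatorname{gph}T$. Then (3) reads
$$\alpha\|x_n-x_0\|+2\|w_n\|\le2\|w_0\|,$$
so $(x_n,w_n)$ is admissible. By Lemma 3.1, $\operatorname{dist}(0,\mathcal N(x_n))$ is finite. If it is zero, then $0\in\mathcal N(x_n)$ by closedness of the graph, since $\rho<r_{\bar x}$. If it is positive, a permitted step exists because $\eta>1$. In either case, every permitted step satisfies
$$\|d_n\|\le\eta\kappa\|w_n\|\le\|w_n\|/\alpha. \tag{8}$$
By (6), it follows that $\|d_n\|\le\rho/2$ and $x_{n+1}\in B$. Put $w_{n+1}:=R(x_n,x_{n+1})$. Then $w_{n+1}\in T(x_{n+1})$ by (5), and (H3) gives
$$\|w_{n+1}\|\le\tfrac\alpha2\|d_n\|\le\tfrac12\|w_n\|.$$
Thus the chain extends, whichever step is chosen.

By Lemma 2.1 the chain converges to some $(x^*,0)\in\operatorname{gph}T$. Since $\|w_0\|\le\alpha\rho/2$, the same lemma gives $\|x_n-x^*\|\le2^{-n}\rho$, and (8) gives (7). □

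### 3.1 Linear Convergence

In KRH, the number $\nu$ below is a Lipschitz constant for the divided differences of $g$. Here it may be any positive number. The bound on $\nabla f$ is the one they use under the name of continuity with constant $\varepsilon$.

**Theorem 3.1.** *Let $\mathcal G_{\bar x}^{-1}$ be Lipschitz-like on $\mathbb B(\bar y,r_{\bar y})$ relative to $\mathbb B(\bar x,r_{\bar x})$ with constant $M$. Let $\varepsilon>0$ satisfy $\|\nabla f(x)-\nabla f(\bar x)\|\le\varepsilon$ on $\mathbb B(\bar x,r_{\bar x}/2)$ and*
$$\bar r:=\min\Big\{r_{\bar y}-2\varepsilon r_{\bar x},\ \frac{r_{\bar x}(1-M\varepsilon)}{4M}\Big\}>0.$$
*Assume that $\nu,\delta>0$ satisfy*

(a) $\delta\le\min\Big\{\dfrac{r_{\bar x}}4,\ \dfrac{r_{\bar y}}{7(\varepsilon+3\nu)},\ 1,\ \dfrac{3-5M\varepsilon}{30M\nu},\ \dfrac{\bar r}{3(\varepsilon+3\nu)}\Big\}$,

(b) $6\eta M(\varepsilon+3\nu)\le1-M\varepsilon$,

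(c) $\|\bar y\|<(\varepsilon+3\nu)\delta$.

*Then there is $\hat\delta>0$ such that, for each $x_0\in\mathbb B(\bar x,\hat\delta)$, Algorithm 1 is well defined and every sequence it generates converges to a solution $x^*$ of (1), with $\|x_n-x^*\|\le2^{-n-1}\delta$.*

*Proof.* Take $\alpha:=4(\varepsilon+3\nu)$ and $\rho:=\delta/2$, so that $\frac12\alpha\rho=(\varepsilon+3\nu)\delta$. Then (a) and (c) give (H1), and (b) gives (H2). For $x,z\in B$, (2) gives $\|R(x,z)\|\le2\varepsilon\|z-x\|$, so (H3) holds. Apply Lemma 3.2. □

**Corollary 3.1.** *Let $\bar y=0$, let $\mathcal G_{\bar x}^{-1}$ be pseudo-Lipschitz around $(0,\bar x)$, and let $\nabla f$ be continuous at $\bar x$. For every $x_0$ close enough to $\bar x$, Algorithm 1 is well defined and each sequence it generates converges to a solution of (1).*

*Proof.* Take $M$ and the radii from Definition 2.2, and choose $\varepsilon=\nu$ small enough for (b). Decrease $r_{\bar x}$ until the bound on $\nabla f$ holds and $\bar r>0$. Then (a) and (c) hold for all small $\delta>0$. □

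### 3.2 Quadratic Convergence

For $L>0$ put
$$r^*:=\min\Big\{r_{\bar y}-2Lr_{\bar x}^2,\ \frac{r_{\bar x}(1-MLr_{\bar x})}{4M}\Big\}.$$

**Theorem 3.2.** *Let $\mathcal G_{\bar x}^{-1}$ be Lipschitz-like on $\mathbb B(\bar y,r^*)$ relative to $\mathbb B(\bar x,r_{\bar x})$ with constant $M$, and let $\nabla f$ be $L$-Lipschitz on $\mathbb B(\bar x,r_{\bar x}/2)$. Assume that $\nu,\delta>0$ satisfy*

(a) $\delta\le\min\Big\{\dfrac{r_{\bar x}}4,\ \dfrac{10r^*}3,\ 1,\ \Big(\dfrac{r_{\bar y}}{3(L+4\nu)}\Big)^{1/2}\Big\}$,

(b) $(M+1)(L+4\nu)(\eta\delta+r_{\bar x})\le1$,

(c) $\|\bar y\|<\frac12(L+4\nu)\delta^2$.

*Then there is $\hat\delta>0$ such that, for each $x_0\in\mathbb B(\bar x,\hat\delta)$, Algorithm 1 is well defined and every sequence it generates converges quadratically to a solution $x^*$ of (1):*
$$\|x_{n+1}-x^*\|\le\frac3{2\delta}\|x_n-x^*\|^2\quad\text{for all } n\ge0.$$

*Proof.* Take $\alpha:=(L+4\nu)\delta$, $\rho:=\delta$ and $\varepsilon:=L\delta$. Since $r_{\bar x}\ge4\delta$, condition (b) gives
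$$(M+1)(\eta+4)\alpha\le1.$$
This implies (H2) and $\alpha\le\frac15$. Hence $\frac32\alpha\rho\le\frac3{10}\delta\le r^*$, which together with (c) gives (H1). Condition (H3) follows from the Lipschitz continuity of $\nabla f$ and the bound $\|R(x,z)\|\le\frac L2\|z-x\|^2$. So Lemma 3.2 applies.

It remains to find the rate. Put $\sigma:=\eta\kappa\alpha<1$. Since $L\le\alpha/\delta$, (7) gives
$$\|d_0\|\le\frac{\sigma\delta}2,\qquad\|d_{n+1}\|\le\frac{\sigma}{2\delta}\|d_n\|^2.$$
It follows that $\|d_n\|\le\sigma2^{-2^n}\delta$ and $\|d_{n+1}\|\le\frac14\|d_n\|$. Summing the later steps gives $\|x_{n+1}-x^*\|\le\frac43\|d_{n+1}\|\le\frac13\|d_n\|$, and so $\|x_n-x^*\|\ge\frac23\|d_n\|$. Therefore
$$\|x_{n+1}-x^*\|\le\frac2{3\delta}\|d_n\|^2\le\frac3{2\delta}\|x_n-x^*\|^2.\qquad\square$$

**Corollary 3.2.** *Let $\bar y=0$, let $\mathcal G_{\bar x}^{-1}$ be pseudo-Lipschitz around $(0,\bar x)$, and let $\nabla f$ be $L$-Lipschitz near $\bar x$. For every $x_0$ close enough to $\bar x$, Algorithm 1 is well defined and each sequence it generates converges quadratically to a solution of (1).*

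*Proof.* Take $M$ and the radii from Definition 2.2, and put $\nu=1$. Decrease $r_{\bar x}$ until $\nabla f$ is $L$-Lipschitz on $\mathbb B(\bar x,r_{\bar x})$, $r^*>0$ and $(M+1)(L+4)r_{\bar x}<1$. Since $r^*\le r_{\bar y}$, Theorem 3.2 applies for all small $\delta>0$. □

## 4. Concluding Remarks

Both semilocal theorems of KRH follow, under their original hypotheses, from two applications of Lemma 2.1. The first produces a Newton step together with the bound on its length. The second produces the solution.

The argument does not use the linearity or differentiability of $g$, or the Lipschitz condition on its divided differences, beyond the continuity they imply. In each condition (a), only the first two bounds on $\delta$ are needed. In Theorem 3.2, the Lipschitz-like property is applied only within the stated ball $\mathbb B(\bar y,r^*)$, whereas the original proof invokes it on the larger ball $\mathbb B(\bar y,r_{\bar y})$.

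## References

Adly, S., Cibulka, R., & Ngai, H. V. (2015). Newton's method for solving inclusions using set-valued approximations. *SIAM J. Optim., 25*, 159–184.

Argyros, I. K., & Hilout, S. (2008). Local convergence of Newton-like methods for generalized equations. *Appl. Math. Comput., 197*, 507–514.

Aubin, J. P. (1984). Lipschitz behavior of solutions to convex minimization problems. *Math. Oper. Res., 9*, 87–111.

Cibulka, R., Dontchev, A. L., Preininger, J., Roubal, T., & Veliov, V. (2018). Kantorovich-type theorems for generalized equations. *J. Convex Anal., 25*(2), 459–486.

Cuong, N. D. (2023). Lyusternik-Graves theorem for Hölder metric regularity. arXiv:2311.16731.

Dontchev, A. L., & Hager, W. W. (1994). An inverse mapping theorem for set-valued maps. *Proc. Amer. Math. Soc., 121*, 481–489.

Dontchev, A. L., & Rockafellar, R. T. (2014). *Implicit functions and solution mappings* (2nd ed.). Springer: New York.

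Graves, L. M. (1950). Some mapping theorems. *Duke Math. J., 17*, 111–114.

Khanh, P. Q., Kruger, A. Y., & Thao, N. H. (2015). An induction theorem and nonlinear regularity models. *SIAM J. Optim., 25*, 2561–2588. arXiv:1410.3032.

Khaton, M. Z., Rashid, M. H., & Hossain, M. I. (2018). Convergence properties of extended Newton-type iteration method for generalized equations. *Journal of Mathematics Research, 10*(4). https://doi.org/10.5539/jmr.v10n4p1

Klatte, D., & Kummer, B. (2018). Approximations and generalized Newton methods. *Math. Program., 168*, 673–716.

Lyusternik, L. A. (1934). On conditional extrema of functionals (in Russian). *Mat. Sbornik, 41*, 390–401.

Rashid, M. H., Yu, S. H., Li, C., & Wu, S. Y. (2013). Convergence analysis of the Gauss-Newton-type method for Lipschitz-like mappings. *J. Optim. Theory Appl., 158*(1), 216–233.

Roubal, T. (2026). On semilocal convergence of a semismooth\* Newton method. arXiv:2611.32177.
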